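# Graph Filters without Graphons: The Minimax Rate of Transfer from a Random Subnetwork

Claude

*Autonomous unpublished manuscript*

***Abstract*—Filters for very large graphs are often trained on a random subnetwork. We determine how well this can be done when nothing is assumed about the origin of the graph. Consider an undirected graph with N nodes, weights in [0,1] and weighted degrees at most Δ, carrying bounded input and target signals. Each node is sampled independently with probability p ≤ 1/2. From the induced subnetwork, a Lipschitz filter of the adjacency matrix divided by Δ is chosen to minimize the squared error on the full graph. We find the worst-case regret of the best design up to absolute constants, for all large N and all Δ and p. With d = pΔ and L = log(eN/Δ), it is min{1, log(e + min{Δ,L}/d)/L} for d ≤ L², and log(e√d/L)/√d for d ≥ L². Training directly on the subnetwork attains this rate when d ≥ L³, but can fail when d is bounded. A corrected design succeeds even if d tends to zero slowly. For filters and for ReLU graph neural networks of fixed size, the minimax regret vanishes exactly when n = pN diverges and d ≥ n^{−o(1)}.**

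***Index Terms*—graph filters, transferability, node sampling, minimax rates, graph signal processing**

## I. Introduction

The response of a graph filter does not depend on the size of the graph, so a filter can be trained on a small network and run on a large one. Ruiz, Chamon and Ribeiro [1] justified this practice for graphs that converge to a graphon. They also trained filters on random cohorts of users of a recommendation network and saw them transfer to the full network, although no graphon related the two. This raises a basic question. How good a filter can be designed from a random subset of the nodes of an *arbitrary* graph?

Later work has mostly refined the model. Error bounds are available for regular graphons [2], [3] and for latent position graphs with growing degrees [4], [5]. For arbitrary dense graphs, message passing networks transfer from $n$ sampled nodes with error $O(1/\sqrt{\log n})$ [6]. Sparse graphs can be handled if entire neighborhoods are sampled [7], and [8] studies the different task of imitating a given filter on a subgraph. These results analyze particular procedures. They do not say what the best procedure achieves, or whether anything can be done when sampling leaves most nodes isolated.

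We answer both questions for Lipschitz filters, the class considered in [1], under squared loss. Let the graph have $N$ nodes, weights in $[0,1]$ and weighted degrees at most $\Delta$. Let the signals be bounded, and sample each node with probability $p\le 1/2$. Write

$$n=pN,\qquad d=p\Delta,\qquad L=\log(eN/\Delta),\qquad B=\min\{\Delta,L\}.$$

We prove that the minimax regret has order

$$\Psi=\begin{cases}\min\Big\{1,\ \dfrac{\log(e+B/d)}{L}\Big\}, & d\le L^2,\\[3mm] \dfrac{\log(e\sqrt d/L)}{\sqrt d}, & d>L^2\end{cases} \tag{1}$$

(Theorem 1). This covers every density, from bounded degrees to the graphon scaling $\Delta=N$. We also find the exact condition under which ReLU graph neural networks (GNNs) of fixed size can be designed from a subnetwork (Theorem 2). To our knowledge, these are the first matching upper and lower bounds for this design problem.

The closest statistical results concern eigenvalues alone, estimated from principal submatrices [9] or by local exploration [10], [11]. We borrow several tools. Inverse-probability motif counts are studied in [12]. Recovering a spectrum from unbiased moments follows [13], [14], and pairing polynomial approximation with moment matching goes back to [15]. The main new ingredient is a graph that focuses a bounded signal onto a few nodes and hides an independent uncertainty at every spectral scale. It shows that the rate stalls at $1/L$ throughout $L\le d\le L^2$, and that the logarithm in the second line of (1) is necessary.

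## II. Preliminary definitions

### A. Graph signals and graph filters

For $1\le\Delta\le N$, an *instance* is a triple $(S,x,y)$ in which $x,y\in[-1,1]^N$ and $S$ is a symmetric $N\times N$ matrix with

$$0\le S_{uv}\le 1/\Delta,\qquad \sum_v S_{uv}\le 1. \tag{2}$$

Thus $\Delta S$ is the adjacency matrix of a weighted graph, with loops allowed, and the spectrum of $S$ lies in $[-1,1]$. We write $\langle f,g\rangle=N^{-1}\sum_v \bar f_vg_v$ and $\|f\|^2=\langle f,f\rangle$.

Let $\mathcal H$ be the set of 1-Lipschitz functions $h:\mathbb R\to[-1,1]$ that vanish outside $[-2,2]$. Every 1-Lipschitz map of $[-1,1]$ into itself extends to a member of $\mathcal H$. The risk of the filter $h$ is

$$R(h)=\|h(S)x-y\|^2=\langle x,h^2(S)x\rangle-2\langle y,h(S)x\rangle+\|y\|^2. \tag{3}$$

### B. Subnetworks and regret

Let $U$ contain each node independently with probability $0<p\le1/2$. A *design* is a possibly randomized rule that knows $N,\Delta,p$, observes the restrictions of $S,x,y$ to $U$, and returns $\hat h\in\mathcal H$. Nodes are anonymous. This loses nothing, since an instance can be relabeled at random.

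**Definition 1** (Minimax regret)**.** The minimax regret is

$$\mathcal R(N,\Delta,p)=\inf_{\text{designs}}\ \sup_{(S,x,y)}\ \mathbb E\Big[R(\hat h)-\min_{h\in\mathcal H}R(h)\Big].$$

The minimax regret is at most 4. It is nonincreasing in $p$, because nodes can be discarded. It is also nonincreasing in $\Delta$, because (2) becomes more restrictive.

If $\hat R$ estimates $R$ up to an additive constant, its minimizer has regret at most twice the uniform estimation error. For upper bounds it therefore suffices to estimate $\langle y,f(S)x\rangle$ uniformly over $f\in\mathcal H$. The first term of (3) is the case $y=x$, $f=h^2/2$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line.

## III. Filter design from a subnetwork

### A. Direct transfer

Let $S_U$ be the restriction of $S/p$ to $U$, and let $\langle f,g\rangle_U=n^{-1}\sum_{v\in U}\bar f_vg_v$. *Direct transfer* minimizes $\|h(S_U)x-y\|_U^2$ over $\mathcal H$.

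**Lemma 1** (Uniform transfer bound)**.** Let $\delta=d^{-1/2}\le a\le1$ and $\mathcal H_a=\{f\in\mathcal H:\|f\|_\infty\le a\}$. For every instance,

$$\mathbb E\sup_{f\in\mathcal H_a}\big|\langle y,f(S_U)x\rangle_U-\langle y,f(S)x\rangle\big|\le C\delta\log(ea/\delta).$$

*Proof.* For a deterministic $g\in\mathbb C^N$, let $e(g)=S_U(g|_U)-(Sg)|_U$. Conditioning on $u\in U$ in the $u$th coordinate and using $\sum_uS_{uv}^2\le1/\Delta$ gives

$$\mathbb E\|e(g)\|_U^2\le\frac1N\sum_u\Big(\sum_{v\ne u}\frac{S_{uv}^2|g_v|^2}{p}+\frac{S_{uu}^2|g_u|^2}{p^2}\Big)\le2\delta^2\|g\|^2. \tag{4}$$

Also, $\mathbb E|\langle y,g\rangle_U-\langle y,g\rangle|^2\le\|g\|^2/n\le\delta^2\|g\|^2$.

For $z=t+i\eta$ with $0<|\eta|\le1$, put $g_z=(S-z)^{-1}x$. On $U$ we have $(S_U-z)g_z=x+e(g_z)$. Hence

$$\begin{aligned}E(z)&:=\langle y,(S_U-z)^{-1}x\rangle_U-\langle y,g_z\rangle\\&=\langle y,g_z\rangle_U-\langle y,g_z\rangle-\langle(S_U-\bar z)^{-1}y,e(g_z)\rangle_U.\end{aligned}$$

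By the spectral theorem,

$$\int_{\mathbb R}\|g_z\|^2dt=\frac{\pi\|x\|^2}{|\eta|},\qquad\int_{\mathbb R}\|(S_U-\bar z)^{-1}y\|_U^2\,dt=\frac{\pi\|y\|_U^2}{|\eta|}.$$

Since $\mathbb E\|y\|_U^2\le1$, Cauchy–Schwarz and (4) yield

$$\mathbb E\int_{-3}^3|E(t+i\eta)|\,dt\le C\delta/|\eta|. \tag{5}$$

Mollify $f\in\mathcal H_a$ at scale $\delta$. The result satisfies $|f-f_\delta|\le\delta$, $|f_\delta|\le a$, $|f_\delta'|\le1$ and $|f_\delta''|\le C/\delta$. Replacing $f$ by $f_\delta$ changes the expected supremum by at most $2\delta$.

Fix a smooth cutoff $\vartheta$ supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Set

$$\tilde f(t+i\eta)=\vartheta(\eta/a)f_\delta(t)+i\eta\,\vartheta(\eta/\delta)f_\delta'(t).$$

This function is supported in $[-3,3]\times[-a,a]$, and differentiation gives $|\bar\partial\tilde f|\le C\min\{1,|\eta|/\delta\}$. As in the Helffer–Sjöstrand calculus [16], the Cauchy–Pompeiu formula reads

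$$f_\delta(\lambda)=\frac1\pi\iint\frac{\bar\partial\tilde f(z)}{\lambda-z}\,dt\,d\eta.$$

The bound on $\bar\partial\tilde f$ does not depend on $f$. By (5), the expected supremum for the mollified functions is at most

$$C\delta\int_0^a\min\{1,\eta/\delta\}\frac{d\eta}{\eta}=C\delta\log(ea/\delta).\qquad\square$$

Taking $a=1$ gives a guarantee that needs no graphon and no condition on eigenvalue multiplicities.

**Proposition 1.** If $d\ge1$, direct transfer has expected regret at most $C\log(ed)/\sqrt d$ on every instance.

Direct transfer can fail when $d$ stays bounded and $n\to\infty$. Let $\Delta$ be an integer and $\beta=(1-p)^\Delta/8\ge e^{-2d}/8$. Put about half of the nodes in loopless cliques of size $\Delta+1$, with $x=y=1$. Add about $\beta N$ isolated nodes with $x=1$ and $y=-1$. Leave the remaining nodes isolated, with zero signals.

In the sample, about $4\beta n$ clique nodes look isolated, against about $\beta n$ nodes with $y=-1$. With probability tending to one, this forces $\hat h(0)\ge1/2$, since otherwise $\max\{\hat h(\lambda),(1/2-|\lambda|)_+\}$ would fit the sample better. Then $R(\hat h)\ge9\beta/4-o(1)$. A filter with $h(0)=0$ and $h(1)=1$ has risk $\beta+o(1)$.

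### B. Corrected transfer

The remedy is to estimate the low-order part of the response without bias. Let $\mathcal T$ be a tree with $m$ edges. Attach to each vertex $i$ a function $\ell_i(v)\in[-1,1]$ of $(x_v,y_v)$. For a map $\gamma$ from the vertices of $\mathcal T$ to the nodes, define

$$w(\gamma)=\prod_{\{i,j\}\in E(\mathcal T)}S_{\gamma(i)\gamma(j)}\prod_i\ell_i(\gamma(i)).$$

The density of $\mathcal T$ and its unbiased estimate are

$$t(\mathcal T)=\frac1N\sum_\gamma w(\gamma),\qquad\hat t(\mathcal T)=\frac1N\sum_{\operatorname{im}\gamma\subseteq U}\frac{w(\gamma)}{p^{|\operatorname{im}\gamma|}}.$$

In particular, $\langle y,S^mx\rangle$ is the density of a path.

**Lemma 2** (Tree densities)**.** For every instance,

$$\operatorname{Var}\hat t(\mathcal T)\le\frac{(m+1)^2}{n}\Big(1+\frac{\min\{\Delta,m+1\}}{d}\Big)^m.$$

*Proof.* Fix $\gamma$ and let $Z=\operatorname{im}\gamma$. The normalized sampling indicators of $\gamma$ and $\gamma'$ have covariance $p^{-|Z\cap\operatorname{im}\gamma'|}-1$. This vanishes if the images are disjoint, and is at most $\prod_ip^{-\mathbb 1[\gamma'(i)\in Z]}$ otherwise.

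Choose a vertex $i$ and its image $\gamma'(i)\in Z$. There are at most $(m+1)^2$ choices, each carrying a factor $1/p$. Sum over the other images, working from the leaves toward $i$. By (2), each edge contributes at most

$$\max_u\sum_vS_{uv}\,p^{-\mathbb 1[v\in Z]}\le1+\frac{\min\{1,(m+1)/\Delta\}}p.$$

Finally, $\sum_\gamma|w(\gamma)|\le N$. $\square$

**Proposition 2.** $\mathcal R(N,\Delta,p)\le C\Psi$.

*Proof.* Let $K=1+\lfloor c_1L/\log(e+B/d)\rfloor$ for a small constant $c_1\le1/2$. Then $K\le L$.

For $f\in\mathcal H$, convolving $f(2\cos\theta)$ with a Jackson kernel [17] gives a polynomial $P_f$ of degree less than $K$ such that

$$|f-P_f|\le C/K,\qquad|P_f'|\le C\qquad\text{on }[-1,1].$$

Expanding in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^K$.

Estimate $\langle y,P_f(S)x\rangle$ by substituting the estimated path densities. By Lemma 2 and $n=de^{L-1}$, the expected error, uniformly in $f$, is at most

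$$C^KK^2n^{-1/2}(1+B/d)^{(K-1)/2}\le Cd^{-1/2}e^{-L/4} \tag{6}$$

if $c_1$ is small enough.

If $d<e^{-L/4}$, then $\Psi\ge1/4$ and there is nothing to prove.

If $e^{-L/4}\le d\le L^2$, discard the remainder $f-P_f$. The total error is at most $C/K+Ce^{-L/8}\le C\log(e+B/d)/L$.

If $d>L^2$, then $K\ge cL$. The restriction of $f-P_f$ to $[-1,1]$ therefore extends to a member of $C\mathcal H_{1/L}$. Estimate its response using $S_U$. Lemma 1 bounds the error by $Cd^{-1/2}\log(e\sqrt d/L)$, which also dominates (6). $\square$

## IV. The limits of transferability

No design improves on Proposition 2. This follows from two lower bounds, which are proved in Section V.

**Proposition 3.** There is a constant $L_0$ such that, if $L\ge L_0$ and $B/d\ge e^4$, then $\mathcal R\ge c\min\{1,\log(B/d)/L\}$.

**Proposition 4.** There is a constant $C_0\ge1$ such that, if $d\ge C_0L^2$, then $\mathcal R\ge c\log(e\sqrt d/L)/\sqrt d$.

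**Theorem 1** (Minimax rate of filter transfer)**.** There are absolute constants $c,C,N_0$ such that, for all $N\ge N_0$, $1\le\Delta\le N$ and $0<p\le1/2$,

$$c\,\Psi\le\mathcal R(N,\Delta,p)\le C\,\Psi.$$

*Proof.* The upper bound is Proposition 2. For $d\ge C_0L^2$, the lower bound is Proposition 4.

Suppose $d<C_0L^2$. Set $\Delta'=\max\{\Delta,2C_0L^2\}$ and $p'=C_0L^2/\Delta'$. Then $p\le p'\le1/2$, and $\Delta'\le N$ for large $N$. Since $\log(eN/\Delta')\le L$, monotonicity and Proposition 4 give

$$\mathcal R(N,\Delta,p)\ge\mathcal R(N,\Delta',p')\ge c/L.$$

This has the order of $\Psi$ unless $L\ge L_0$ and $B/d\ge e^4$. In that case, apply Proposition 3. $\square$

Theorem 1 has three consequences.

1. *Dense graphs.* For $\Delta=N$ and $n\ge2$, the regret has order $\log n/\sqrt n$. More generally, Proposition 1 shows that direct transfer attains the minimax rate whenever $d\ge L^3$.
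2. *A plateau.* Raising $d$ from $L$ to $L^2$ improves the minimax regret by at most a constant factor.
3. *Bounded degrees.* For fixed $\Delta$, the regret has order $\min\{1,\log(1/p)/\log N\}$. A sample of $N/\log N$ nodes suffices for vanishing regret, although almost all of them are isolated. A sample of $N^{0.99}$ nodes does not.

The boundary between possible and impossible transfer is the same for nonlinear architectures. Consider GNNs with one input, one output and layers

$$x_l^i=\operatorname{ReLU}\Big(\sum_jh_l^{ij}(S)\,x_{l-1}^j\Big),\qquad h_l^{ij}\in\mathcal H,$$

where the last layer omits the ReLU. Fix the depth and the widths, with all hidden widths at least two. Define the minimax regret as before, with the design now choosing all the filters. Linear filters are the case with no hidden layer.

**Theorem 2** (Threshold for filters and GNNs)**.** Along any sequence of parameters with $N\to\infty$ and $p\le1/2$, the minimax regret of such an architecture tends to zero if and only if

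$$n\,d^{\,m}\to\infty\quad\text{for every integer }m\ge0. \tag{7}$$

Equivalently, $n\to\infty$ and $d\ge n^{-o(1)}$.

*Proof.* Assume (7) and fix $\varepsilon>0$. Replace every filter by a polynomial that is within $\varepsilon$ of it on $[-1,1]$, with degree and coefficients bounded in terms of $\varepsilon$. The output changes by $O(\varepsilon)$ in norm.

By (2), all features are now bounded entrywise, uniformly over instances and filters. We can therefore replace the ReLU by a polynomial at a further cost of $\varepsilon$. The resulting risk is a linear combination of finitely many tree densities, with bounded coefficients that depend only on the filters. Lemma 2 and (7) show that these densities are estimated with uniformly vanishing error. The limit superior of the regret is thus $O(\varepsilon)$ for every $\varepsilon$.

Conversely, the architecture contains every linear filter in $\mathcal H$, because $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$. Suppose first that $n$ is bounded along a subsequence. The sample is empty with probability at least $e^{-2n}$. The two instances $S=0$, $x=\mathbf 1$, $y=\pm\mathbf 1$ then force a regret bounded away from zero.

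Otherwise, failure of (7) gives a subsequence on which $n\to\infty$ and $nd^m$ is bounded for some $m\ge1$. There $L=1+\log(n/d)\to\infty$, and eventually $\log(B/d)\ge L/(m+2)$. The proof of Proposition 3 applies to GNNs, as noted at its end, and gives a positive lower bound. $\square$

## V. Two hard families of graphs

In both constructions, unused nodes are isolated and carry zero signals. We bound the worst-case regret from below by its average over a random instance.

### A. Pairs of cliques

*Proof of Proposition 3.* Let $\rho=B/d$, and let $k$ be the smallest odd integer with $k\ge4L/\log\rho$. Then $k\le L+2$. With $s=\lceil\Delta/k\rceil$,

$$ps\le\frac d\Delta+\frac dk\le\frac{\log\rho}{2\rho}\le\rho^{-1/2},\qquad\text{so}\qquad(ps)^k\le e^{-2L}. \tag{8}$$

A *clique of index* $i\in\{0,\dots,k\}$ has $s(k+i)$ nodes and $x=1$. All its entries of $S$, including loops, equal $1/(2sk)$. Its input is an eigenvector with eigenvalue $\lambda_i=(k+i)/(2k)$.

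A *pair of index* $i$ consists of a clique of index $i$ with $y=1$ and a clique of index $k-i$ with $y=-1$. It has $3sk$ nodes for every $i$. Use $m=\lfloor N/(3sk)\rfloor$ pairs. For large $L_0$, they cover at least half of the nodes, and $e^{L/2}\le m\le e^L$.

Draw a uniform sign $\theta$. Then draw the indices independently from $\operatorname{Bin}(k,1/2)$ conditioned on $(-1)^i=\theta$.

The sample of a pair is determined by its two node counts. Put $X=(1-p+pz_1)^s$ and $Y=(1-p+pz_2)^s$. The generating functions of these counts under the two signs differ by

$$2^{1-k}(XY)^k(Y-X)^k.$$

The coefficients of $Y-X$ have absolute sum at most $2ps$. By (8), the two laws of the full sample are within total variation distance $m(ps)^k\le e^{-L}$.

Let $m_i$ count the pairs of index $i$, and set $\tau_i=s(k+i)(m_i-m_{k-i})/N$. For every filter,

$$R(h)-R(0)\ge-2\sum_i\tau_ih(\lambda_i).$$

Since $k$ is odd, $\mathbb E[\tau\mid\theta]=\theta\bar\tau$ for a fixed $\bar\tau$ with $\|\bar\tau\|_1\le1$. The multinomial variances give $\mathbb E\|\tau-\theta\bar\tau\|_1\le C\sqrt{k/m}$. Every design therefore has

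$$\mathbb E[R(\hat h)-R(0)]\ge-Ce^{-L}-C\sqrt{k/m}\ge-\frac1{16k}$$

when $L_0$ is large.

On the other hand, there is $h\in\mathcal H$ with $h(\lambda_i)=\theta(-1)^i/(4k)$ for all $i$. It outputs $y/(4k)$, so $R(h)-R(0)\le-1/(8k)$. The regret is at least $1/(16k)$, as required.

The only property of the design used here is that its output on a clique is a bounded constant determined by the index and the chosen parameters. This also holds for the GNNs of Theorem 2, with $L_0$ depending on the architecture. $\square$

### B. A funnel with a Cantor spectrum

The next graph has a zero mode that links a constant fraction of all nodes to a block of order $\Delta$ nodes. Small blocks attached there split this mode into a Cantor set of eigenvalues. Their sizes cannot be read exactly from the sample, and each level of the Cantor set adds order $d^{-1/2}$ to the regret.

A chain with weak end couplings is a familiar device in quantum state transfer [18]. The accumulation over scales is related to the fact that Lipschitz functions need not be operator Lipschitz [19]. The last step is Assouad's method [20].

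*Proof of Proposition 4.* We may use signed weights, provided that (2) holds for their absolute values. Indeed, write $S=S_+-S_-$ and pass to

$$\begin{pmatrix}S_+&S_-\\S_-&S_+\end{pmatrix},\qquad(x,-x),\qquad(y,-y).$$

This doubles the number of nodes, and every filter then outputs $(h(S)x,-h(S)x)$. In this proof, unit vectors and norms refer to the ordinary dot product.

Let $J$ be the largest integer with $12^{5J}\le\sqrt d/L$. Put $M=2^J$ and $Q=12^J$. We fix a small constant $\varepsilon\in(0,1)$ and then take $C_0$ large, so that $J$ is as large as needed. Constants written $C$ or $O(\cdot)$ do not depend on $\varepsilon$. Set

$$D=M\Big\lfloor\frac{\Delta}{64M}\Big\rfloor,\quad b=Q^2\Big\lfloor\frac{\varepsilon^2Q^2}{p}\Big\rfloor,\quad\lambda_*=\frac{\sqrt{bD}}{4\Delta},\quad\xi=\frac{\lambda_*}{2Q^2}.$$

Since $\Delta\ge d\ge Q^{10}L^2$, we have

$$\frac\Delta{128}\le D\le\frac\Delta{64},\qquad2Mb\le D,\qquad\lambda_*L\le Q^{-3},\qquad\xi\ge\frac{c\varepsilon}{\sqrt d}. \tag{9}$$

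*Step 1: the funnel.* Let $r$ be the largest integer with $4^rD\le N/16$. Then $1\le r\le2L$. Take blocks $0,\dots,2r$ of sizes $n_i=2^{2r-i}D$, with normalized indicator vectors $o_i$. They contain at most $N/8$ nodes, and $n_0\ge N/64$.

Join blocks $i$ and $i+1$ completely, with entries $a_i/\sqrt{n_in_{i+1}}$. Here $a_i=a:=1/128$, except that $a_0=a_{2r-1}=a/\sqrt r$. The resulting matrix is

$$F=\sum_ia_i(o_io_{i+1}^{\mathsf T}+o_{i+1}o_i^{\mathsf T}).$$

Its entries are at most $1/\Delta$ and its row sums are at most $3a$.

On the span of the $o_i$, the matrix $F$ has a null vector supported on the even indices. Its coefficients alternate in sign, with modulus 1 at the two ends and $r^{-1/2}$ in between. Let $\varphi$ be its normalization. Then

$$\alpha:=|\varphi^{\mathsf T}o_0|=|\varphi^{\mathsf T}o_{2r}|\ge1/\sqrt3.$$

For a vector $w$ supported on the odd indices, alternating the signs of its coefficients gives

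$$\|Fw\|^2\ge\frac{a^2}rw_1^2+a^2\sum_i(w_i-w_{i+2})^2\ge\frac{a^2}{2r^2}\|w\|^2.$$

The last step is Cauchy–Schwarz along the path. Since the path is bipartite, the other $2r$ eigenvalues on this span have modulus at least $c/L$.

*Step 2: the hidden blocks.* For $u\in\{0,1\}^J$, let $t_u=\sum_{j=1}^J2u_j3^{-j}$. Let $\mathcal I$ consist of the $M-1$ subcubes obtained by fixing the first $j$ coordinates, for $0\le j<J$. Call $j=j(I)$ the level of $I$.

The next coordinate splits $I$ into halves $I^+$ and $I^-$. Let $\chi_I$ be the Haar vector that equals $\pm|I|^{-1/2}$ on $I^\pm$ and vanishes elsewhere. With $\chi_0=M^{-1/2}\mathbf 1$, these form an orthonormal basis. For indices in $\mathcal I\cup\{0\}$, define

$$\Gamma_{II'}=\sum_u(1+t_u/Q)\chi_I(u)\chi_{I'}(u).$$

The matrix $\Gamma$ is within $1/Q$ of the identity in norm. Its absolute row sums are therefore at most $1+\sqrt M/Q\le2$.

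Since $M$ divides $D$, a Hadamard matrix provides orthonormal vectors $f_I$, $I\in\mathcal I$, on block $2r$. They have entries $\pm D^{-1/2}$ and are orthogonal to $o_{2r}$. Also put

$$f_0=\frac{o_{2r}}{\varphi^{\mathsf T}o_{2r}}=\varphi+f^\perp,\qquad f^\perp\perp\varphi,\quad\|f^\perp\|\le2.$$

Given $\omega\in\{\pm1\}^{\mathcal I}$, set $\omega_0=0$. For each $I\in\mathcal I\cup\{0\}$, add a block of $b(1+\omega_I/Q^2)$ nodes, with normalized indicator $e_I$. Join each of its nodes to each node $z$ of block $2r$ with entry

$$\lambda_*b^{-1/2}\sum_{I'}\Gamma_{II'}f_{I'}(z).$$

These entries do not depend on $\omega$ and have modulus at most $1/\Delta$. By (9), all absolute row sums remain below 1. The graph has at most $N/4$ nodes, and its shift is

$$T_\omega=F+\lambda_*\sum_{I,I'}\sqrt{1+\omega_I/Q^2}\;\Gamma_{II'}\,(e_If_{I'}^{\mathsf T}+f_{I'}e_I^{\mathsf T}). \tag{10}$$

We regard all the $T_\omega$ as matrices on one space, with orthonormal basis consisting of the $o_i$, the $e_I$, and the $f_I$ for $I\in\mathcal I$.

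The instance indexed by $\omega$ is the disjoint union of the graphs for $\omega$ and $-\omega$, doubled as above. Its size is at most $N$ and does not depend on $\omega$. Before doubling, $x$ is 1 on the two copies of block 0 and zero elsewhere. We set $y=x$ on the first graph and $y=-x$ on the second. With $\kappa=2n_0/N\ge1/32$ and

$$G_\omega(h)=o_0^{\mathsf T}\big(h(T_\omega)-h(T_{-\omega})\big)o_0,$$

equation (3) gives

$$0\le R(h)-R(0)+2\kappa G_\omega(h)\le2\kappa\|h\|_\infty^2. \tag{11}$$

*Step 3: the small eigenvalues.* Put $f_0^*=\varphi$ and $f_I^*=f_I$ for $I\in\mathcal I$. Let $\mathcal W$ be the $2M$-dimensional span of the $e_I$ and the $f_I^*$. Let $T^*$ be (10) with $\omega=0$ and with $f^*$ in place of $f$.

The matrix $T^*$ preserves $\mathcal W$. There its eigenvalues are $\pm\lambda_u$, with eigenvectors $v_u^\pm$, where

$$\lambda_u=\lambda_*(1+t_u/Q),\qquad v_u^\pm=\frac1{\sqrt2}\sum_I\chi_I(u)(f_I^*\pm e_I).$$

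These eigenvalues are separated by at least $2\lambda_*3^{-J}/Q=4\xi M^2$. On $\mathcal W^\perp$, all eigenvalues have modulus at least $c/L$ by Step 1.

Write $T_\omega=T^*+W+V_\omega$, where $W$ is the contribution of $f^\perp$ at $\omega=0$. Then $W$ maps each of $\mathcal W$ and $\mathcal W^\perp$ into the other, $\|W\|\le C\lambda_*$, and $\|V_\omega\|\le C\xi$.

For one of the eigenpairs $(\lambda,v)$ above, let $v'=v-(T^*-\lambda)^{-1}Wv$, with the inverse taken on $\mathcal W^\perp$. By (9),

$$\|v'-v\|\le CQ^{-3},\qquad\|(T_\omega-\lambda)v'\|\le C\lambda_*^2L+C\xi\le C\xi.$$

So $T_\omega$ has an eigenvalue within $C\xi$ of each $\pm\lambda_u$. These $2M$ eigenvalues are distinct, and we call them *small*. By Weyl's inequality, all the others have modulus at least $c/L$. Expanding $v'$ in eigenvectors and using the separation, each small eigenvalue has a unit eigenvector within $C/M^2$ of the corresponding $v_u^\pm$.

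*Step 4: linearization.* Write $h[\mu,\mu']=(h(\mu)-h(\mu'))/(\mu-\mu')$, with value 0 if $\mu=\mu'$. We claim that, uniformly over $h\in\mathcal H$ and $\omega$,

$$G_\omega(h)=\alpha^2\xi\sum_{I\in\mathcal I}\omega_Is_I(h)+O(\xi), \tag{12}$$

where

$$s_I(h)=\frac1M\sum_{u\ne u'}\chi_I(u)\chi_I(u')\big(h[\lambda_u,\lambda_{u'}]-h[-\lambda_u,-\lambda_{u'}]\big).$$

Let $(\mu_i,q_i)$ and $(\mu_j',q_j')$ be the eigenpairs of $T_\omega$ and $T_{-\omega}$. We have the exact identity

$$G_\omega(h)=\sum_{i,j}h[\mu_i,\mu_j']\,(o_0^{\mathsf T}q_i)\,\big(q_i^{\mathsf T}(T_\omega-T_{-\omega})q_j'\big)\,(o_0^{\mathsf T}q_j').$$

By Cauchy–Schwarz, any part of this sum is bounded by the Frobenius norm of the corresponding part of the middle matrix.

Put $V=\sum_{I\in\mathcal I}\omega_I(e_If_I^{\mathsf T}+f_Ie_I^{\mathsf T})$. The matrix $T_\omega-T_{-\omega}-2\xi V$ has rank at most $2M$ and norm $O(\xi/Q)$. It therefore contributes $O(\xi)$.

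The matrix $V$ has norm 1 and range in $\mathcal W$. By Step 3, the terms in which either eigenvalue is not small contribute $O(\xi\sqrt M/M^2)$.

In each of the remaining $4M^2$ terms, replace the eigenvectors by the corresponding $v_u^\pm$, at a cost of $O(\xi/M^2)$. The numbers $o_0^{\mathsf T}v_u^\pm$ are all equal, with square $\alpha^2/(2M)$. Moreover,

$$(v_u^\pm)^{\mathsf T}Vv_{u'}^\pm=\pm\sum_{I\in\mathcal I}\omega_I\chi_I(u)\chi_I(u'),\qquad(v_u^+)^{\mathsf T}Vv_{u'}^-=0.$$

The $2M$ diagonal terms total $O(\xi)$. In every other term, the two eigenvalues are at least $\xi M^2$ apart. Replacing them by the corresponding $\pm\lambda_u$ thus changes the divided difference by $O(M^{-2})$. Summing the errors proves (12).

*Step 5: what a design can achieve.* Draw $\omega$ uniformly. Weights and signals depend only on the type of a node, and $\omega$ affects only the number of nodes of each type. The sample is thus determined by independent binomial counts. Flipping $\omega_I$ changes four of them, each between $\operatorname{Bin}(b-b/Q^2,p)$ and $\operatorname{Bin}(b+b/Q^2,p)$.

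By unimodality, for $p\le1/2$,

$$\operatorname{TV}\big(\operatorname{Bin}(m,p),\operatorname{Bin}(m+1,p)\big)=p\max_i\Pr[\operatorname{Bin}(m,p)=i]\le C\sqrt{p/m}.$$

A flip therefore changes the law of the sample by at most $C\sqrt{pb}/Q^2\le C\varepsilon$ in total variation. Also, $|s_I(h)|\le2|I|/M$ and $\sum_{I\in\mathcal I}|I|/M=J$. Hence every design satisfies

$$\mathbb E\sum_I\omega_Is_I(\hat h)\le C\varepsilon J. \tag{13}$$

*Step 6: what the best filter achieves.* On the points $\pm\lambda_u$, define

$$g_I(\lambda_u)=\frac{\lambda_*3^{-j(I)}}{9Q}\mathbb 1[u\in I^+],\qquad g_I(-\lambda_u)=0,\qquad h_\omega=-\sum_{I\in\mathcal I}\omega_Ig_I.$$

If $u$ and $u'$ lie in opposite halves of a subcube of level $j$, then

$$3^{-j-1}\le|t_u-t_{u'}|\le3^{-j},\qquad|h_\omega(\lambda_u)-h_\omega(\lambda_{u'})|\le\frac{\lambda_*3^{-j-1}}Q.$$

Also $|h_\omega|\le\lambda_*/Q$. So $h_\omega$ is 1-Lipschitz on these points, and it extends to a member of $\mathcal H$ with $\|h_\omega\|_\infty^2\le2\xi\lambda_*\le\xi$.

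Only pairs in opposite halves of $I$ contribute to $s_I(g_I)$. Each has divided difference at least $1/9$, where $I^+$ is taken to be the half whose next coordinate is 1. Hence $s_I(g_I)\le-|I|/(18M)$. Since $s_I$ is linear and the signs are independent,

$$\mathbb E\sum_I\omega_Is_I(h_\omega)=-\sum_Is_I(g_I)\ge J/18. \tag{14}$$

Combining (11)–(14), every design has

$$\mathbb E[R(\hat h)-R(h_\omega)]\ge2\kappa\alpha^2\xi J\Big(\frac1{18}-C\varepsilon\Big)-C\xi.$$

Choose $\varepsilon$ small and then $C_0$ large. By (9), the right-hand side is at least $cJ/\sqrt d\ge c\log(e\sqrt d/L)/\sqrt d$. $\square$

## VI. Conclusions

We have determined, up to absolute constants, how well a Lipschitz filter can be designed from a random induced subnetwork of an arbitrary weighted graph with bounded signals. The rate depends only on $N$, $\Delta$ and $p$, and no limit object is needed. Direct transfer attains it when $d\ge L^3$, while corrected transfer remains consistent down to $d=n^{-o(1)}$. The same threshold holds for ReLU GNNs of fixed size.

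Several questions remain open. Our lower bounds use weighted graphs with loops, so the rate for simple graphs may differ in some regimes. For GNNs we have found the threshold but not the rate. Finally, the results concern the information in an induced subnetwork. They do not address the cost of computing the corrected design, or procedures that rebuild a nearest-neighbor graph from the sampled data.
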